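\documentclass[11pt,oneside]{amsart}
\title[Separation capacity of non-linear reservoirs]{Separation capacity of non-linear reservoirs with sub-Gaussian connectivity matrix}
\author{Claude}
\date{Autonomous unpublished manuscript}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{notation}[theorem]{Notation}

\newcommand{\abf}{\mathbf{a}}
\newcommand{\xbf}{\mathbf{x}}
\newcommand{\ybf}{\mathbf{y}}
\newcommand{\Ebb}{\mathbb{E}}
\newcommand{\Pbb}{\mathbb{P}}
\newcommand{\Rbb}{\mathbb{R}}
\newcommand{\Ecal}{\mathcal{E}}
\newcommand{\Fcal}{\mathcal{F}}
\newcommand{\Kcal}{\mathcal{K}}
\newcommand{\Ncal}{\mathcal{N}}
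\newcommand{\Vcal}{\mathcal{V}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\dbl}{d_{\mathrm{BL}}}
\newcommand{\diam}{\operatorname{diam}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\opnorm}[1]{\left\| #1 \right\|_{\mathrm{op}}}

\begin{document}

\begin{abstract}
A reservoir computer can tell two time series apart only if its untrained recurrent layer sends them to distant states. We determine for how long a random non-linear reservoir does so for all inputs at once.

Consider $N$ noiseless sigmoid neurons whose weights are drawn once, independently, from a sub-Gaussian law with a regular density, possibly diluted. For inputs in a finite alphabet, we prove a dichotomy governed by a Lyapunov exponent $\lambda$ that depends on the weights only through their variance. If $\lambda>0$ then, with probability at least $1-e^{-cN}$, all distinct time series of a common length $T\leq cN$ lead to states at distance at least $c\sqrt N$. Up to constants, no system of $N$ bounded neurons does better. If $\lambda\leq0$, separation is lost after a number of steps independent of $N$. For threshold neurons the first alternative holds at every gain and for every sub-Gaussian law, including random signs. When $\lambda>0$, we also prove a uniform separation inequality for real-valued inputs of length up to $c\sqrt N$.

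The main tool is a universality theorem: an algorithm that adaptively puts $o(N)$ questions to each row of a random matrix cannot find a direction in which the rows look atypical. It needs no Gaussianity, no added noise and no stability of the dynamics.
\end{abstract}

\maketitle

\section{Introduction}

\subsection{Separation in reservoir computing}
A reservoir computer (\cite{JH,MNM}) processes a time series $\xbf=(x_1,\ldots,x_T)$ through the recursion
\begin{equation}\label{eq:reservoir}
z_t(\xbf)=\phi\big(Wz_{t-1}(\xbf)+ux_t\big)\in\Rbb^N ,
\end{equation}
where the activation $\phi$ acts on each coordinate. The connectivity matrix $W$ is drawn at random once and for all, and only a readout of the state is trained. A distinction erased by the recursion is erased for every readout. For this reason, separation of inputs has been regarded as a basic requirement on a reservoir since \cite{MNM}.

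Boutaib \cite{Bou} proposed to quantify this requirement without reference to a task or to an input distribution. For linear reservoirs, that paper expresses $\Ebb\|z_T(\xbf)-z_T(\ybf)\|_2^2$ through a generalised matrix of moments, whose spectrum it analyses for Gaussian weights. It then asks for lower bounds that hold with high probability and uniformly over inputs. It also singles out non-linear dynamics as perhaps the most important extension, and predicts that non-linearity brings realised separation closer to expected separation. We answer these questions here for connectivity matrices with independent entries.

\subsection{Earlier work and current limitations}
Mean-field theory predicts a transition from order to chaos in random recurrent networks (\cite{SCS,MSS,MM}). Its link with separation, including the chaotic behaviour of densely connected threshold neurons, was studied heuristically and numerically in \cite{BN,LM,BSL,KKDH}. The recursions and the form of the exponent that we use come from this literature. They describe a fixed pair of inputs, with $N\to\infty$ taken before $T\to\infty$. They do not say how many symbols a finite reservoir separates, nor whether it fails on some of the exponentially many pairs.

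The mathematical obstacle is that the same matrix is used at every step. The kernel limit of \cite{DORK} is proved for weights that are redrawn at each step. For a fixed Gaussian matrix, conditioning (\cite{Bol}) and coupling arguments describe general iterations for $o(\log N)$ steps (\cite{Ree}), and particular message passing algorithms for polynomially many steps (\cite{LW}). For other laws, universality is known over a bounded number of steps (e.g.\ \cite{BLM}). Longer horizons have been reached in special cases, such as a linear iteration (\cite{JP}) or gradient descent with many more samples than parameters (\cite{Han}). The last reference describes the combination of long times and universality as open for many iterations. In a chaotic reservoir, a perturbation of a single weight is expected to become macroscopic after $O(\log N)$ steps, which rules out a direct comparison with a Gaussian system.

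Uniform separation results exist in other settings. These include linear reservoirs with orthogonal connectivity, through the restricted isometry property (\cite{CYR}), and feed-forward networks with independent random layers (\cite{DGJS}).

\subsection{Contributions and organisation of the paper}
Let the inputs take their values in a compact set $A\subset\Rbb$, and let $\phi$ be a sigmoid such as $\tanh$. The weights may be Gaussian, uniform, or of any other law that is regular in the sense of Definition \ref{def:regular}. We define in \eqref{eq:lambda} a worst-case Lyapunov exponent $\lambda$. Our main result is that, if $\lambda>0$, then
\begin{equation}\label{eq:intro}
\Pbb\Big(\|z_T(\xbf)-z_T(\ybf)\|_2^2\geq cN\min\big(1,\|\xbf-\ybf\|_2^2\big)\ \text{ for all }\xbf,\ybf\in A^T\Big)\geq1-e^{-cN}.
\end{equation}
This holds for $T\leq cN$ when $A$ is finite, and for $T\leq c\sqrt N$ in general (Theorem \ref{thm:uniform}). The first range is optimal for any system of bounded neurons. Conversely, if $\lambda\leq0$, separation fails at a length that does not depend on $N$ (Theorem \ref{thm:converse}). For a finite alphabet, the separation capacity thus jumps from order $1$ to order $N$ exactly at the edge of chaos.

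Threshold reservoirs have capacity of order $N$ for every sub-Gaussian law (Theorem \ref{thm:sign}). In other words, they are error-correcting codes of positive rate and positive relative distance. For chaotic sigmoid reservoirs and finite alphabets, we also confirm the prediction of \cite{Bou}: all realised squared distances are simultaneously close to their expectations (Theorem \ref{thm:expected}).

\textbf{Section \ref{sec:notation}} fixes the model. \textbf{Section \ref{sec:adaptive}} proves the universality theorem on which everything rests (Theorem \ref{thm:adaptive}). Instead of comparing trajectories, it follows the conditional law of each row of $W$ as the reservoir runs. \textbf{Section \ref{sec:distortion}} derives the separation results, and \textbf{Section \ref{sec:open}} lists what remains open.

\section{Notations and general remarks}\label{sec:notation}
As in \cite{Bou}, inputs are scalar and $u=(1,\ldots,1)^\top$. The set $A$ is compact and has at least two points. We start \eqref{eq:reservoir} from $z_0=u$, which plays the role of a fixed start symbol. We write $\ip{z}{z'}_N=\ip{z}{z'}/N$ and $\|z\|_N=\|z\|_2/\sqrt N$. The letter $G$ denotes a standard Gaussian variable, and $\dbl$ is the bounded Lipschitz distance, which metrises weak convergence.

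Fix a gain $\rho>0$. The rows of $W$ are $\rho w_1/\sqrt N,\ldots,\rho w_N/\sqrt N$, where $w_1,\ldots,w_N$ are independent with law $\mu=\nu^{\otimes N}$. The law $\nu$ is centred, has variance $1$, and is sub-Gaussian: for some $B\geq1$,
\[
\int e^{\theta t}\,\nu(dt)\leq e^{B\theta^2}\qquad\text{for all }\theta\in\Rbb .
\]

\begin{definition}\label{def:regular}
The law $\nu$ is regular if $\nu=(1-p)\delta_0+p\,g(t)\,dt$, where $p\in(0,1]$ and $g$ is a probability density with $g(t)\leq Be^{-t^2/B}$ for some $B$. Enlarging $B$, we then also assume that $\int e^{\theta t}g(t)\,dt\leq e^{B\theta^2}$ for all $\theta$.
\end{definition}

We study two families of reservoirs.
\begin{itemize}
\item In the \emph{threshold case}, $\phi=\operatorname{sign}$ with $\operatorname{sign}(0)=1$, and $\nu$ need not be regular.
\item In the \emph{sigmoid case}, $\nu$ is regular and $\phi:\Rbb\to[-1,1]$ is odd and $C^2$, with $\phi'>0$ and $\phi'(0)=1$. Moreover, $\phi''$ is bounded, and negative on $(0,\infty)$.
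\end{itemize}

\begin{notation}
Constants may depend on $\nu,\rho,\phi,A$ and on the parameters fixed at the start of a statement. They never depend on $N$, $T$, the inputs, or the explorations and vectors of Section \ref{sec:adaptive}. An event holds with overwhelming probability (w.o.p.) if there are constants $c>0$ and $N_0$ such that its probability is at least $1-e^{-cN}$ for $N\geq N_0$.
\end{notation}

Put $\Omega=\{w\in\Rbb^N:\|w\|_2^2\leq2N\}$. By standard sub-Gaussian estimates (\cite[Theorems 3.1.1 and 4.4.5]{Ver}), w.o.p.
\begin{equation}\label{eq:standard}
\opnorm{W}\leq C\qquad\text{and}\qquad w_1,\ldots,w_N\in\Omega .
\end{equation}

\begin{definition}
Let $A$ be finite and $\delta>0$. The separation capacity $T_N(\delta)$ is the largest $T\geq0$ such that $\|z_t(\xbf)-z_t(\ybf)\|_N\geq\delta$ for all $1\leq t\leq T$ and all distinct $\xbf,\ybf\in A^t$.
\end{definition}

\begin{remark}\label{rem:packing}
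By comparing volumes, a $\delta$-separated subset of $([-1,1]^N,\|\cdot\|_N)$ has at most $(1+2/\delta)^N$ points. Hence every system with states in $[-1,1]^N$, trained or not, satisfies
\[
T_N(\delta)\leq N\,\frac{\log(1+2/\delta)}{\log|A|}.
\]
A linear system with states in this cube does much worse. If $z_T$ is affine, the mean squared distance between the images of opposite vertices of $\{a,b\}^T$ is the sum of the $T$ squared edge lengths. Thus $T\delta^2\leq4$, whatever the value of $N$.
\end{remark}

\begin{remark}\label{rem:union}
Let $A$ be finite and $k$ be fixed. Suppose that a property holds w.o.p.\ for each choice of $k$ time series of a common length $T\leq\kappa N$. There are at most $\kappa N|A|^{k\kappa N}$ choices. After decreasing $\kappa$, the property therefore holds w.o.p.\ for all choices simultaneously.
\end{remark}

\section{Adaptive projections of the connectivity matrix}\label{sec:adaptive}

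\subsection{Generalities}
We regard a run of the reservoir as a way of questioning the rows of $W$.

\begin{definition}
An exploration of depth $m$ is a sequence of answers
\[
Y_n=\psi_n(Y_1,\ldots,Y_{n-1};w_{i(n)}),\qquad1\leq n\leq mN,
\]
where the $\psi_n$ are real Borel functions and $i(n)\in\{1,\ldots,N\}$ is congruent to $n$ modulo $N$. It is admissible in either of the following cases.
\begin{itemize}
\item (Binary case.) Every $\psi_n$ takes its values in $\{-1,1\}$.
\item (Linear case.) The law $\nu$ is regular and every $\psi_n$ is linear in its last argument.
\end{itemize}
\end{definition}

Running the reservoir on $k$ time series of length $T$ is an admissible exploration of depth $kT$. It is binary in the threshold case and linear in the sigmoid case.

Let $\Fcal_n=\sigma(Y_1,\ldots,Y_n)$, and let $\pi_{i,n}$ be the conditional law of $w_i$ given $\Fcal_n$. Conditioning a product measure on a function of one factor changes only that factor. By induction, the rows are therefore independent given $\Fcal_n$, and $\pi_{i,n}=\pi_{i,n-1}$ unless $i=i(n)$. This is the rectangle property of communication protocols.

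We shall not need to describe the laws $\pi_{i,n}$. It will be enough to know that two independent samples from $\pi_{i,n}$ are unlikely to be positively correlated. For $K\geq1$ and a law $\pi$ on $\Rbb^N$, we measure this by
\[
S_K(\pi)=\int_\Omega\int_\Omega e^{K\ip{w}{w'}/N}\,\pi(dw)\,\pi(dw').
\]

\subsection{Two samples from a partially observed row}
The linear case requires a known bound on sections of product densities (see \cite{RV,LPP}). We include its proof because we need it on every section, rather than on almost every section.

\begin{lemma}\label{lem:slice}
Let $f_1,\ldots,f_n:\Rbb\to[0,B]$ be Borel functions with $\int f_j\leq1$. For every affine subspace $L\subset\Rbb^n$ of codimension $k$,
\[
\int_L\prod_{j=1}^nf_j(t_j)\,dt\leq(B\sqrt e)^k .
\]
\end{lemma}
\begin{proof}
Write $L=a+E$ with $E$ linear. Write the orthogonal projection onto $E$ of the $j$-th coordinate vector as $\sqrt{c_j}\,v_j$, with $\|v_j\|_2=1$. Then $\sum_jc_jv_jv_j^\top$ is the identity on $E$, and $\sum_j(1-c_j)=k$. Under the first of these conditions, Ball's form of the Brascamp--Lieb inequality (\cite{Bal}) states that
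\[
\int_E\prod_jh_j(\ip{v_j}{t})^{c_j}\,dt\leq\prod_j\Big(\int_\Rbb h_j\Big)^{c_j}
\]
for non-negative integrable $h_j$, where indices with $c_j=0$ are omitted. Take $h_j(r)=f_j(a_j+\sqrt{c_j}\,r)$ and use $f_j\leq B^{1-c_j}f_j^{c_j}$. The integral in the statement is then at most $B^k\prod_jc_j^{-c_j/2}$. We conclude with $-c\log c\leq1-c$.
\end{proof}

\begin{lemma}\label{lem:overlap}
For every $K\geq1$ there is $\kappa>0$ such that, for every admissible exploration of depth $m\leq\kappa N$, w.o.p.\ $S_K(\pi_{i,n})\leq4$ for all $i$ and all $0\leq n\leq mN$.
\end{lemma}
\begin{proof}
By a union bound, we may fix $i$ and $n$. Reveal all the rows other than $w_i$. Their answers are then functions of the earlier answers of $w_i$, so $w_i$ is questioned $m$ times by a deterministic adaptive rule.

In the linear case, reveal also the set $J$ of non-zero coordinates of $w_i$, which then has density $g^{\otimes J}$ on $\Rbb^J$. Apply the Gram--Schmidt procedure to the successive questions, replacing any redundant question by a new direction. This can only reveal more. We may thus suppose that there are $k=\min(m,|J|)$ questions, along orthonormal directions of $\Rbb^J$.

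Let $\pi^*$ be the law of $w_i$ given everything revealed and all the answers. This information contains $\Fcal_n$. The kernel defining $S_K$ is bounded and positive semi-definite, so $S_K(\pi)$ is the squared Hilbert norm of a linear function of $\pi$. Moreover,
\[
S_K(\pi)\leq e+e^{2K}\pi^{\otimes2}(\Ecal),\qquad\text{where }\Ecal=\{(w,w')\in\Omega^2:\ip{w}{w'}>N/K\}.
\]
By the conditional Jensen inequality,
\begin{equation}\label{eq:jensen}
\Pbb\big(S_K(\pi_{i,n})>4\big)\leq\Ebb\big(S_K(\pi^*)-3\big)_+\leq e^{2K}\,\Ebb\,(\pi^*)^{\otimes2}(\Ecal).
\end{equation}
Put $\theta=1/(4BK)$ and $c_0=1/(8BK^2)$. Since $\|w'\|_2^2\leq2N$ on $\Ecal$,
\begin{equation}\label{eq:tilt}
\mathbf 1_\Ecal(w,w')\leq e^{-c_0N}\exp\big(\theta\ip{w}{w'}-B\theta^2\|w'\|_2^2\big).
\end{equation}
Let $L_y$ be the set of rows that produce the list of answers $y$, and let $\pi_y$ be the corresponding value of $\pi^*$.

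\noindent\textbf{Case 1: binary questions.} There are at most $2^m$ lists. By \eqref{eq:tilt} and sub-Gaussianity,
\[
\sum_y\mu(L_y)\,\pi_y^{\otimes2}(\Ecal)=\sum_y\int\Big(\int_{L_y}\mathbf 1_\Ecal(w,w')\,\mu(dw)\Big)\pi_y(dw')\leq2^me^{-c_0N}.
\]

\noindent\textbf{Case 2: linear questions.} If $J$ is empty, then $(\pi^*)^{\otimes2}(\Ecal)=0$. Otherwise $L_y$ is an affine subspace of $\Rbb^J$ of codimension $k$, at distance $\|y\|_2$ from the origin. Apply Fubini's theorem once for each question. It shows that Lebesgue measure on $\Rbb^J$ is the integral, over $y\in\Rbb^k$, of the Lebesgue measures on the $L_y$. The mean of $\pi_y^{\otimes2}(\Ecal)$ is therefore
\[
\int_{\Rbb^k}\int\Big(\int_{L_y}\mathbf 1_\Ecal(w,w')\,g^{\otimes J}(w)\,dw\Big)\pi_y(dw')\,dy .
\]
For each real $a$, the function $t\mapsto g(t)e^{at-Ba^2}$ is at most $B$ and has integral at most $1$. By \eqref{eq:tilt} and Lemma \ref{lem:slice}, the inner integral is at most $(B\sqrt e)^ke^{-c_0N}$. It vanishes outside the ball $\|y\|_2^2\leq2N$, whose volume is at most $(CN/k)^{k/2}$.

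In both cases, the bound is at most $e^{-c_0N/2}$ when $\kappa$ is small enough. Averaging over the revealed information and using \eqref{eq:jensen} finishes the proof.
\end{proof}

\subsection{A law of large numbers in adaptive directions}
A union bound over directions costs a factor $e^{CN}$, which is too much. We use instead the PAC-Bayesian device of averaging over a Gaussian perturbation of the direction (e.g.\ \cite{CG}). A perturbation of norm $\sqrt K$, much larger than the direction itself, lowers the cost to $e^{CN/K}$. It also damps the characteristic function by $e^{-K/2}$. The key point is that, by Lemma \ref{lem:overlap}, the fluctuations are damped by the same factor.

\begin{proposition}\label{prop:charfun}
For all $R,\varepsilon>0$ there is $\kappa>0$ with the following property. For every admissible exploration of depth $m\leq\kappa N$ and every $\Fcal_{mN}$-measurable vector $\hat v$ with $\|\hat v\|_2\leq R$, w.o.p.
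\[
\Big|\frac1N\sum_{i=1}^Ne^{\ii\ip{w_i}{\hat v}}-\int e^{\ii\ip{w}{\hat v}}\mu(dw)\Big|\leq\varepsilon .
\]
\end{proposition}
\begin{proof}
Let $\Vcal$ be an $\varepsilon$-net of the ball of radius $R$ with $|\Vcal|\leq e^{hN}$, where $h=\log(1+2R/\varepsilon)$. The number $K\geq1$ is chosen in Step 3, and $\kappa$ is then given by Lemma \ref{lem:overlap}.

\noindent\textbf{Step 1: a martingale for each row.} For $y\in\Rbb^N$, set
\[
M_{i,n}(y)=\int_\Omega\exp\Big(\ii\ip{w}{y}+\frac{K\|w\|_2^2}{2N}\Big)\pi_{i,n}(dw).
\]
This is an $(\Fcal_n)$-martingale bounded by $e^K$. Let $\Gamma_v=\Ncal(v,\frac KN\mathrm I_N)$, and let $\|\cdot\|_v$ be the norm of $L^2(\Gamma_v)$. Gaussian integration gives, for every $v\in\Rbb^N$,
\begin{align}
\int M_{i,n}\,d\Gamma_v&=\int_\Omega e^{\ii\ip{w}{v}}\pi_{i,n}(dw),\label{eq:mean}\\
\|M_{i,n}\|_v^2&=\int_\Omega\int_\Omega e^{\ii\ip{w-w'}{v}}e^{K\ip{w}{w'}/N}\pi_{i,n}(dw)\,\pi_{i,n}(dw')\leq S_K(\pi_{i,n}).\label{eq:norm}
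\end{align}
Only row $i(n)$ moves at step $n$. Write $\xi_n=M_{i(n),n}-M_{i(n),n-1}$ and
\[
Q(v)=\sum_{n=1}^{mN}\Big(\|\xi_n\|_v^2+\Ebb\big[\|\xi_n\|_v^2\,\big|\,\Fcal_{n-1}\big]\Big).
\]

\noindent\textbf{Step 2: a bound on $Q$ that does not depend on $K$.} Let $b_n$ be the indicator of the event that $S_K(\pi_{i(n),n-1})>4$ or $S_K(\pi_{i(n),n})>4$, and let $p_n=\Ebb[b_n|\Fcal_{n-1}]$. Fix $v\in\Vcal$ and put
\[
a_n=\Ebb\big[\|\xi_n\|_v^2\,\big|\,\Fcal_{n-1}\big],\qquad r_n=\|M_{i(n),n}\|_v^2-\|M_{i(n),n-1}\|_v^2,\qquad X_n=\frac{\|\xi_n\|_v^2-3r_n}{256}.
\]
The martingale property gives $\Ebb[r_n|\Fcal_{n-1}]=a_n$. If $b_n=0$, then \eqref{eq:norm} gives $\|\xi_n\|_v\leq4$ and $|r_n|\leq4\|\xi_n\|_v$, so that $|X_n|\leq\|\xi_n\|_v/16\leq1$. In any case $|X_n|$ is bounded in terms of $K$. Since $e^x\leq1+x+x^2$ on $[-1,1]$, we get
\[
e^{X_n}\leq1+X_n+\frac{\|\xi_n\|_v^2}{256}+C_Kb_n,
\qquad\text{hence}\qquad
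\Ebb[e^{X_n}|\Fcal_{n-1}]\leq\exp\Big(-\frac{a_n}{256}+C_Kp_n\Big).
\]
Consequently,
\[
\Ebb\exp\Big(\frac{Q(v)-3\sum_nr_n}{256}-C_K\sum_np_n\Big)\leq1 .
\]
By Markov's inequality and a union bound, w.o.p.\ the exponent is at most $(h+1)N$ for all $v\in\Vcal$. By Lemma \ref{lem:overlap} and Markov's inequality, w.o.p.\ all the $b_n$ vanish and $C_K\sum_np_n\leq N$. In that case $\sum_nr_n\leq4N$, by telescoping in each row. Thus, w.o.p.,
\begin{equation}\label{eq:Q}
\max_{v\in\Vcal}Q(v)\leq C_1N,\qquad C_1=12+256(h+2).
\end{equation}

\noindent\textbf{Step 3: change of measure.} We have $e^{x-x^2/2}\leq1+x+x^2/2$ for all real $x$. Hence every bounded centred variable $X$ satisfies $\Ebb\exp(X-X^2/2-\Ebb X^2/2)\leq1$ (compare \cite{Del}). For $\omega\in\{\pm1,\pm\ii\}$, let
\[
\Lambda_\omega(y)=\sum_{n=1}^{mN}\Big(\frac{\operatorname{Re}(\omega\xi_n(y))}{\sqrt K}-\frac{|\xi_n(y)|^2+\Ebb[|\xi_n(y)|^2|\Fcal_{n-1}]}{2K}\Big).
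\]
Applying the previous inequality conditionally at each step gives $\Ebb e^{\Lambda_\omega(y)}\leq1$. So, with probability at least $1-4e^{-N/K}$, we have $\int e^{\Lambda_\omega}d\Gamma_0\leq e^{N/K}$ for all four values of $\omega$. On this event, Jensen's inequality yields, for all $v$ simultaneously,
\[
\int\Lambda_\omega\,d\Gamma_v\leq\log\int e^{\Lambda_\omega}\,d\Gamma_0+\int\log\frac{d\Gamma_v}{d\Gamma_0}\,d\Gamma_v\leq\frac NK+\frac{N\|v\|_2^2}{2K}.
\]
By \eqref{eq:mean}, the left-hand side equals $N\operatorname{Re}(\omega F(v))/\sqrt K-Q(v)/(2K)$, where
\[
F(v)=\frac1N\sum_{i=1}^N\int_\Omega e^{\ii\ip{w}{v}}(\pi_{i,mN}-\mu)(dw).
\]
Together with \eqref{eq:Q}, this shows that w.o.p.\ $\max_{v\in\Vcal}|F(v)|\leq(C_1+R^2+2)/\sqrt K$. Since $C_1$ does not depend on $K$, we may choose $K$ so that this bound is at most $\varepsilon$.

\noindent\textbf{Step 4: conclusion.} Let $\bar v$ be the first point of $\Vcal$ within $\varepsilon$ of $\hat v$. Given $\Fcal_{mN}$, this point is fixed and the rows are independent. By Hoeffding's inequality, w.o.p.\ the average $\frac1N\sum_i\mathbf 1_\Omega(w_i)e^{\ii\ip{w_i}{\bar v}}$ is within $\varepsilon$ of its conditional mean, which is $F(\bar v)+\int_\Omega e^{\ii\ip{w}{\bar v}}\mu(dw)$.

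By \eqref{eq:standard}, we can remove the restrictions to $\Omega$ and replace $\bar v$ by $\hat v$ at a cost $C\varepsilon$, where $C$ depends only on $\nu$. Rescaling $\varepsilon$ completes the proof.
\end{proof}

\begin{notation}
For $v=(v_1,\ldots,v_k)\in(\Rbb^N)^k$, let $\widehat P_v$ be the empirical law of the $N$ points $(\ip{w_i}{v_l})_{l\leq k}\in\Rbb^k$. Let $P_v$ be the image of $\mu$ under $w\mapsto(\ip{w}{v_l})_{l\leq k}$.
\end{notation}

\begin{theorem}\label{thm:adaptive}
For all $k\geq1$ and $R,\varepsilon>0$ there is $\kappa>0$ with the following property. For every admissible exploration of depth $m\leq\kappa N$ and all $\Fcal_{mN}$-measurable vectors $v_1,\ldots,v_k$ of Euclidean norm at most $R$, w.o.p.\ $\dbl(\widehat P_v,P_v)\leq\varepsilon$.
\end{theorem}
\begin{proof}
On the event \eqref{eq:standard}, both laws have second moment at most $CkR^2$. Such laws form a compact set for $\dbl$, whose points are separated by their characteristic functions. Hence there are $\varepsilon'>0$ and finitely many frequencies $\zeta\in\Rbb^k$ such that two of these laws are within $\varepsilon$ whenever their characteristic functions are within $\varepsilon'$ at these frequencies. Apply Proposition \ref{prop:charfun} to the vectors $\sum_l\zeta_lv_l$.
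\end{proof}

\begin{corollary}\label{cor:gauss}
For all $k\geq1$ and $\varepsilon>0$ there is $\kappa>0$ such that the following holds in both the threshold and the sigmoid case. Let $T\leq\kappa N$ and $\xbf^1,\ldots,\xbf^k\in A^T$. Then, w.o.p., for every $1\leq t\leq T$, the empirical law over $i$ of the pre-activations
\[
\big((Wz_{t-1}(\xbf^l))_i+x^l_t\big)_{l\leq k}
\]
is within $\varepsilon$ of the Gaussian law with mean $(x_t^l)_l$ and covariance $\big(\rho^2\ip{z_{t-1}(\xbf^l)}{z_{t-1}(\xbf^{l'})}_N\big)_{l,l'}$.
\end{corollary}
\begin{proof}
Apply Theorem \ref{thm:adaptive} to $v_l=\rho z_{t-1}(\xbf^l)/\sqrt N$ and take a union bound over $t$. Since $\|v_l\|_\infty\leq\rho/\sqrt N$, Lindeberg's theorem shows that $P_v$ is uniformly within $o(1)$ of the centred Gaussian law with the same covariance.
\end{proof}

\begin{remark}\label{rem:rademacher}
Some regularity is needed in the linear case. For random signs, one linear question with coefficients $2^j$ reveals a whole row. The exploration can then return the direction of $\sum_iw_i$, along which the rows are biased.
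\end{remark}

\section{Uniform distance distortion}\label{sec:distortion}

\subsection{The threshold case}
Here the only further ingredient is that a small Hamming distance $h$ becomes of order $\sqrt h$ in one step.

\begin{theorem}\label{thm:sign}
In the threshold case, for every gain $\rho>0$ and every finite $A$, there are $\kappa,\delta>0$ such that w.o.p.\ $T_N(\delta)\geq\kappa N$.
\end{theorem}
\begin{proof}
For $h\in[0,1]$ and $x,y\in A$, let $f(h,x,y)$ be the probability that
\[
\rho\sqrt{1-h}\,G+\rho\sqrt h\,G'+x\qquad\text{and}\qquad\rho\sqrt{1-h}\,G-\rho\sqrt h\,G'+y
\]
have different signs, where $G'$ is an independent copy of $G$. If $x\neq y$, then $f(h,x,y)\geq|\Pbb(\rho G<x)-\Pbb(\rho G<y)|>0$. Also,
\[
f(h,x,x)=\Pbb\big(|\sqrt{1-h}\,G+x/\rho|<\sqrt h\,|G'|\big).
\]
This is at least $c\sqrt h$ for $h\leq1/2$, and it is continuous and positive for $h\geq1/2$. So there is $b\in(0,1]$ such that $f(h,x,y)\geq b\sqrt h$ always, and $f(h,x,y)\geq b$ when $x\neq y$.

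Fix distinct $\xbf,\ybf\in A^T$, and let $h_t=\|z_t(\xbf)-z_t(\ybf)\|_N^2/4$ be the fraction of neurons on which the states differ. The Gaussian laws in Corollary \ref{cor:gauss} have variances $\rho^2$ and correlation $1-2h_{t-1}$. They give mass $O(\eta)$ to the $\eta$-neighbourhood of the coordinate axes, so the indicator of different signs can be approximated by Lipschitz functions uniformly over these laws. Hence, if $T\leq\kappa N$, then w.o.p.
\[
h_t\geq f(h_{t-1},x_t,y_t)-b^2/4\qquad\text{for all }t\leq T .
\]
This gives $h_t\geq b^2/4$ at the first time at which $x_t\neq y_t$, and by induction at all later times. Remark \ref{rem:union} gives the result with $\delta=b$.
\end{proof}

\subsection{The sigmoid case: the exponent}
From now on we are in the sigmoid case. For $q\in[0,1]$ and $x\in\Rbb$, set
\[
V_x(q)=\Ebb\,\phi(\rho\sqrt q\,G+x)^2,\qquad\chi_x(q)=\rho^2\,\Ebb\,\phi'(\rho\sqrt q\,G+x)^2 .
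\]
Given $\xbf$, let $q_0(\xbf)=1$ and $q_t(\xbf)=V_{x_t}(q_{t-1}(\xbf))$. The worst-case Lyapunov exponent is
\begin{equation}\label{eq:lambda}
\lambda=\liminf_{T\to\infty}\ \min_{\xbf\in A^T}\ \frac1{2T}\sum_{t=1}^T\log\chi_{x_t}(q_{t-1}(\xbf)).
\end{equation}
Since $\chi_x\leq\rho^2$, the condition $\lambda>0$ forces $\rho>1$.

For a positive semi-definite $2\times2$ matrix $\Sigma$, let $\Phi_{x,y}(\Sigma)=\Ebb\,\phi(X)\phi(X)^\top$, where $X\sim\Ncal((x,y),\rho^2\Sigma)$. Let $\widehat\Sigma_t$ be the Gram matrix of $z_t(\xbf),z_t(\ybf)$ for $\ip{\cdot}{\cdot}_N$. By Corollary \ref{cor:gauss}, for every $\varepsilon>0$ there is $\kappa>0$ such that, for each pair of length $T\leq\kappa N$, w.o.p.
\begin{equation}\label{eq:pseudo}
\opnorm{\widehat\Sigma_t-\Phi_{x_t,y_t}(\widehat\Sigma_{t-1})}\leq\varepsilon\qquad\text{for all }1\leq t\leq T.
\end{equation}

The diagonal part of this recursion is stable. The upper bound on the derivative in the next lemma is the Lata{\l}a--Guerra lemma of spin glass theory (\cite[Appendix A.14]{Tal}).

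\begin{lemma}\label{lem:variance}
Let $\rho>1$. There are $q_-\in(0,1)$ and $\theta<1$ such that, for all $x\in A$ and $q\in I:=[q_-,1]$,
\[
V_x(q)>q_-\qquad\text{and}\qquad|qV_x'(q)|\leq\theta V_x(q).
\]
In particular, $V_x$ is a $\theta$-contraction of $I$ in the coordinate $\log q$.
\end{lemma}
\begin{proof}
The function $\phi^2$ is even and increasing on $[0,\infty)$, so $V_x(q)\geq V_0(q)\geq V_0(q_-)$. As $V_0(q)/q\to\rho^2$ when $q\to0$, any small $q_-$ satisfies the first claim. With $X=\rho\sqrt q\,G+x$, differentiation and Gaussian integration by parts give
\[
qV_x'(q)=\Ebb\big[(X-x)\phi(X)\phi'(X)\big]=\tfrac12\Ebb\big[(G^2-1)\phi(X)^2\big].
\]
The last expression is at least $-V_x(q)/2$. By strict concavity, $t\phi(t)\phi'(t)<\phi(t)^2$ for $t\neq0$. Also $x\,\Ebb[\phi(X)\phi'(X)]\geq0$, because $\phi\phi'$ is odd and non-negative on $[0,\infty)$. Hence $qV_x'(q)<V_x(q)$. Compactness of $A\times I$ provides $\theta$.
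\end{proof}

\begin{remark}
For $A=\{-a,a\}$ and $\rho>1$, we get $\lambda=\frac12\log\chi_a(q_*)$, where $q_*$ is the fixed point of $V_a$ in $I$. For $\tanh$, the condition $\lambda>0$ then reads
\[
\rho^2\,\Ebb\cosh^{-4}(\rho\sqrt{q_*}\,G+a)>1 .
\]
For any $A$, we have $\lambda>0$ at large gain. Indeed, $q_-$ can be kept fixed as $\rho$ increases, and then $\chi_x(q)\geq c\rho$ on $A\times I$, with $c$ independent of $\rho$.
\end{remark}

\subsection{The sigmoid case: positive exponent}
The error in \eqref{eq:pseudo} is additive, so it says nothing about states that are very close. We need a multiplicative estimate. The right quantity to follow is the distance from one state to the line spanned by the other,
\[
s_t(\xbf,\ybf)=\min_{\eta\in\Rbb}\|z_t(\ybf)-\eta z_t(\xbf)\|_N\leq\|z_t(\xbf)\pm z_t(\ybf)\|_N .
\]
A small difference of states could be carried by a few neurons, in which case its image under $W$ need not look Gaussian. We therefore introduce the set $\Kcal$ of laws of pairs $(G,H)$, where $H$ is independent of $G$, is centred, has variance $1$, and satisfies $\Ebb e^{aH}\leq e^{Ba^2}$ for all $a$. This set is compact for $\dbl$.

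\begin{lemma}\label{lem:step}
Let $\rho>1$ and $\tau>0$. There is $b>0$ with the following property. Let $q\in I$, $\alpha\in\Rbb$ and $s\geq0$ with $\alpha^2+s^2\in I$, and let $x,y\in A\cup(-A)$. Let the law of $(Z_1,Z_2)$ be within $b$ of $\Kcal$. Put
\begin{gather*}
U=\phi(\rho\sqrt q\,Z_1+x),\qquad U'=\phi(\rho\alpha Z_1+\rho sZ_2+y),\\
s_+=\min_{\eta\in\Rbb}\|U'-\eta U\|_{L^2},\qquad
D=\min_{\sigma=\pm1}\big\|(\alpha-\sigma\sqrt q,\ s,\ y-\sigma x)\big\|_2 .
\end{gather*}
Then $s_+\geq bD$. Moreover, if $s_+\leq b$, then $s_+^2\geq e^{-\tau}\chi_x(q)s^2$.
\end{lemma}
\begin{proof}
Otherwise, there is a sequence of counterexamples with $b\to0$, all violating the same conclusion. We omit its index. As $D$ is bounded and $s\leq D$, either violation implies that $D>0$, that $s_+\to0$, and that $s_+/D$ is bounded.

By passing to a subsequence and using Skorokhod's representation, we may assume that the parameters converge and that $(Z_1,Z_2)\to(G,H)$ almost surely, with limit law in $\Kcal$. Let $X$ be the limit of $\rho\sqrt q\,Z_1+x$. The norm of $U$ stays away from $0$, so the minimisers $\eta$ are bounded, and we may assume that they converge too.

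In the limit, $U'=\eta U$ almost surely. Since $\phi$ is injective and $H$ is non-constant and independent of $G$, the limit of $s$ is $0$. The limit of $\alpha$ is then non-zero, so the limits of $|U|$ and $|U'|$ have the same essential supremum. Thus $\eta\to\pm1$. Replacing $(\alpha,y,Z_2)$ by its negative if necessary, we may assume that $\eta\to1$. Injectivity of $\phi$ now shows that $(\alpha-\sqrt q,s,y-x)\to0$, and $D$ is eventually the norm of this vector.

Along a further subsequence, $(\alpha-\sqrt q,s,y-x)/D$ converges to a unit vector $(a_1,a_2,a_3)$. Then
\[
\frac{U'-U}{D}\longrightarrow\phi'(X)(\rho a_1G+\rho a_2H+a_3)\qquad\text{almost surely}.
\]
The ratio $(\eta-1)/D$ is bounded. Otherwise $|U'-\eta U|/D$ would tend to infinity almost surely along a subsequence, and so would $s_+/D$ by Fatou's lemma. We may thus assume that $(\eta-1)/D\to\beta$. Fatou's lemma and the properties of $H$ give
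\begin{equation}\label{eq:fatou}
\liminf\frac{s_+^2}{D^2}\geq\Ebb\big(\phi'(X)(\rho a_1G+a_3)-\beta\phi(X)\big)^2+a_2^2\lim\chi_x(q).
\end{equation}

Suppose that the expectation vanishes. Its integrand is then zero for every value of $G$. We have $t\phi'(t)\leq2(\phi(t)-\phi(t/2))\to0$ as $t\to\infty$, so letting $G\to\infty$ gives $\beta=0$, and then $a_1=a_3=0$. Hence the right-hand side of \eqref{eq:fatou} is always positive, and it is strictly larger than $e^{-\tau}a_2^2\lim\chi_x(q)$. The first fact contradicts $s_+<bD$. The second contradicts $s_+^2<e^{-\tau}\chi_x(q)s^2$.
\end{proof}

\begin{notation}
For $\gamma>0$ and $\xbf,\ybf\in\Rbb^T$, let
\[
d_\gamma(\xbf,\ybf)=\min\Big(1,\max_{1\leq t\leq T}e^{\gamma(T-t)}|x_t-y_t|\Big).
\]
Summing a geometric series gives $d_\gamma(\xbf,\ybf)^2\geq(1-e^{-2\gamma})\min(1,\|\xbf-\ybf\|_2^2)$.
\end{notation}

\begin{proposition}\label{prop:pair}
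Let $0<\gamma<\lambda$. There are $\kappa,\delta>0$ such that, for every $T\leq\kappa N$ and each pair $\xbf,\ybf\in A^T$, w.o.p.\ $s_T(\xbf,\ybf)\geq\delta\,d_\gamma(\xbf,\ybf)$.
\end{proposition}
\begin{proof}
Write $z_t=z_t(\xbf)$, $z_t'=z_t(\ybf)$, $s_t=s_t(\xbf,\ybf)$ and $\hat q_t=\|z_t\|_N^2$. Put $\tau=(\lambda-\gamma)/2$, and take $b$ from Lemma \ref{lem:step}. We work on the events \eqref{eq:standard} and \eqref{eq:pseudo}, with $\varepsilon$ small.

\noindent\textbf{Step 1: the expansion factors.} By Lemma \ref{lem:variance} and induction, $\hat q_t$ and $\|z_t'\|_N^2$ stay in $I$. Fix $t\geq0$ and let $\tilde\xbf=(x_{t+1},\ldots,x_T)$. The contraction property gives
\[
|\log\hat q_{t+j}-\log q_j(\tilde\xbf)|\leq C\theta^j+C\varepsilon .
\]
The function $\log\chi_x$ is Lipschitz on $I$, uniformly in $x\in A$. Since $\lambda+\gamma<2\lambda$, the definition \eqref{eq:lambda} applied to $\tilde\xbf$ yields
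\[
\sum_{r=t+1}^T\log\chi_{x_r}(\hat q_{r-1})\geq(\lambda+\gamma-C\varepsilon)(T-t)-C .
\]
Taking $C\varepsilon\leq\tau$, we obtain a constant $C_2\geq1$ such that
\begin{equation}\label{eq:expansion}
\prod_{r=t+1}^Te^{-\tau}\chi_{x_r}(\hat q_{r-1})\geq C_2^{-2}e^{2\gamma(T-t)}\qquad\text{for all }0\leq t\leq T.
\end{equation}

\noindent\textbf{Step 2: one step of the reservoir.} Choose orthonormal vectors $v_t,v_t'$, as measurable functions of $(z_t,z_t')$, such that
\[
z_t/\sqrt N=\sqrt{\hat q_t}\,v_t,\qquad z_t'/\sqrt N=\alpha_tv_t+s_tv_t' .
\]
Then $\|v_t\|_\infty\leq(q_-N)^{-1/2}$. We claim that $P_{(v,v')}$ is within $o(1)$ of $\Kcal$, uniformly over orthonormal pairs such that $\|v\|_\infty\leq(q_-N)^{-1/2}$.

To see this, let $J$ be the set of coordinates at which $|v'|$ exceeds $N^{-1/4}$. Then $|J|\leq\sqrt N$, so the restriction $v_J$ tends to $0$ in norm, and $\ip{v_{J^c}}{v'_{J^c}}\to0$. By Lindeberg's theorem, $\ip{w}{v_{J^c}}$ and $\ip{w}{v'_{J^c}}$ are asymptotically independent Gaussian variables under $\mu$. This pair is independent of $\ip{w}{v_J'}$. The sub-Gaussian bound and the first two moments pass to the limit, so every limit point of $P_{(v,v')}$ lies in $\Kcal$. This proves the claim.

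By Theorem \ref{thm:adaptive}, for $\kappa$ small, w.o.p.\ all the laws $\widehat P_{(v_t,v_t')}$ are within $b$ of $\Kcal$. Apply Lemma \ref{lem:step} to them. For $1\leq t\leq T$, we obtain a sign $\sigma_t$ such that
\begin{gather}
\|z'_{t-1}-\sigma_tz_{t-1}\|_N^2+(y_t-\sigma_tx_t)^2\leq s_t^2/b^2,\label{eq:inject}\\
s_t\leq b\ \Longrightarrow\ s_t^2\geq e^{-\tau}\chi_{x_t}(\hat q_{t-1})\,s_{t-1}^2 .\label{eq:grow}
\end{gather}

\noindent\textbf{Step 3: going backwards in time.} Let $s_*\leq b/C_2$ be a small positive constant. Since $d_\gamma\leq1$, there is nothing to prove if $s_T>s_*$. Otherwise, backward induction with \eqref{eq:grow} and \eqref{eq:expansion} gives
\[
s_t\leq C_2e^{-\gamma(T-t)}s_T\leq b\qquad\text{for all }t\leq T .
\]
As $\phi$ is odd and $1$-Lipschitz, \eqref{eq:inject} and \eqref{eq:standard} give $\|z_t'-\sigma_tz_t\|_N\leq Cs_*$. For $t<T$, \eqref{eq:inject} also gives $\|z'_t-\sigma_{t+1}z_t\|_N\leq Cs_*$. Since $\|z_t\|_N^2\geq q_-$, it follows that $\sigma_{t+1}=\sigma_t$ when $s_*$ is small. Similarly $\sigma_1=1$, because $z_0=z_0'=u$. So all the signs equal $1$, and \eqref{eq:inject} gives $e^{\gamma(T-t)}|x_t-y_t|\leq C_2s_T/b$ for all $t$. The result follows with $\delta=s_*$.
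\end{proof}

We can now prove our main result, which contains \eqref{eq:intro}.

\begin{theorem}\label{thm:uniform}
In the sigmoid case, let $0<\gamma<\lambda$. There are $\kappa,\delta>0$ such that, w.o.p., the inequality
\begin{equation}\label{eq:main}
\|z_T(\xbf)-z_T(\ybf)\|_N\geq\delta\,d_\gamma(\xbf,\ybf)\qquad\text{for all }\xbf,\ybf\in A^T
\end{equation}
holds
\begin{itemize}
\item for all $T\leq\kappa N$, if $A$ is finite;
\item for all $T\leq\kappa\sqrt N$, if $A$ is any compact set.
\end{itemize}
In particular, if $A$ is finite and $\delta'>0$ is small enough, then w.o.p.\ $cN\leq T_N(\delta')\leq CN$.
\end{theorem}
\begin{proof}
The finite case follows from Proposition \ref{prop:pair} and Remarks \ref{rem:packing} and \ref{rem:union}, since $d_\gamma$ is then bounded below on distinct pairs.

For general $A$, fix $T$. Consider the bounded subset of $(\Rbb^{3T},\|\cdot\|_\infty)$ made of the triples $(\xbf,\ybf,\abf)$ with $\xbf\neq\ybf$ in $A^T$ and $\abf=(\ybf-\xbf)/\|\ybf-\xbf\|_\infty$. After division by $\|\ybf-\xbf\|_\infty$, inequality \eqref{eq:main} reads $F_1\geq\delta F_2$, where
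\[
F_1=\Big\|\int_0^1\partial_\abf z_T\big(\xbf+r(\ybf-\xbf)\big)\,dr\Big\|_N,\qquad
F_2=\min\Big(\frac1{\|\ybf-\xbf\|_\infty},\ \max_te^{\gamma(T-t)}|a_t|\Big).
\]
Note that $F_2\geq\min(1,1/\diam A)$. Differentiate \eqref{eq:reservoir} in directions of sup-norm $1$. On the event \eqref{eq:standard}, induction shows that the first and second derivatives of $z_T$ have Euclidean norms at most $C^T\sqrt N$ and $C^TN$. So $F_1$ and $F_2$ are both $NC^T$-Lipschitz, after enlarging $C$.

Take a net of the set of triples with mesh $c/(NC^T)$, where $c$ is small. It can be chosen with at most $\exp(C'T(T+\log N))$ points. If $T\leq\kappa\sqrt N$ and $\kappa$ is small, a union bound in Proposition \ref{prop:pair} shows that w.o.p.\ $F_1\geq\delta F_2$ on the net. Then $F_1\geq\delta F_2/2$ for all triples. A union bound over $T$ ends the proof.
\end{proof}

\begin{remark}\label{rem:sqrt}
The second range is also optimal for \eqref{eq:main}. If $A$ is an interval, then $A^T$ contains at least $(\diam A)^Te^{\gamma T(T-1)/2}$ points at mutual $d_\gamma$-distance $1$. By Remark \ref{rem:packing}, inequality \eqref{eq:main} forces $T\leq C\sqrt N$.
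\end{remark}

\subsection{The sigmoid case: non-positive exponent}
Let $\Sigma_0=\widehat\Sigma_0$ and $\Sigma_t=\Phi_{x_t,y_t}(\Sigma_{t-1})$ be the exact mean-field recursion. The corresponding squared distance is
\[
\Delta_t(\xbf,\ybf)=(\Sigma_t)_{11}+(\Sigma_t)_{22}-2(\Sigma_t)_{12}.
\]
For time series that do not depend on $N$, \eqref{eq:pseudo} and the continuity of $\Phi$ show that $\widehat\Sigma_T$ is w.o.p.\ within any prescribed distance of $\Sigma_T$.

\begin{theorem}\label{thm:converse}
In the sigmoid case, let $\lambda\leq0$ and $\delta>0$. There are $T$ and $\xbf,\ybf\in A^T$, independent of $N$, such that $|x_1-y_1|\geq\frac12\diam A$ and w.o.p.\ $\|z_T(\xbf)-z_T(\ybf)\|_N<\delta$. In particular, if $A$ is finite, then w.o.p.\ $T_N(\delta)<T$.
\end{theorem}
\begin{proof}
Given $\xbf$, let $\ybf$ be obtained by replacing $x_1$ by a farthest point of $A$. It suffices to find $\xbf$ and $T$ with $\Delta_T<\delta^2$. Suppose instead that $\Delta_t\geq\delta^2$ for all $\xbf$ and all $t\geq1$. Note that $x_t=y_t$ for $t\geq2$.

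\noindent\textbf{Case 1: $\rho\leq1$.} We have $|\phi(a)-\phi(a')|<|a-a'|$ for $a\neq a'$, so a step with equal inputs strictly decreases any positive $\Delta$. By compactness, on the set $\{\Delta\geq\delta^2\}$ it does so by a factor bounded away from $1$. This is a contradiction.

\noindent\textbf{Case 2: $\rho>1$.} Consider first a step with equal inputs $x$, from a matrix $\Sigma$ with equal diagonal entries $q\in I$ and correlation $r<1$. Then $\Delta=2q(1-r)$. Let $(a_j)$ be the coefficients of $\phi(\rho\sqrt q\,G+x)$ in the orthonormal Hermite basis. They satisfy $\sum_jja_j^2=q\chi_x(q)$, and $a_j\neq0$ for some $j\geq2$. By Mehler's formula, the new squared distance is
\[
2\sum_{j\geq1}a_j^2(1-r^j)<2(1-r)\sum_{j\geq1}ja_j^2=\chi_x(q)\,\Delta .
\]
By compactness, there is $\varepsilon>0$ such that the new squared distance is at most $e^{-2\varepsilon}\chi_x(q)\Delta$ whenever $\Delta\geq\delta^2$ and the diagonal entries $q,q'\in I$ satisfy $|q-q'|\leq\varepsilon$. By Lemma \ref{lem:variance}, the last condition holds from some time $t_0\geq1$ onwards, uniformly in $\xbf$. Therefore, for all $\xbf$ and $T\geq t_0$,
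\[
\delta^2\leq\Delta_T\leq4e^{-2\varepsilon(T-t_0)}\prod_{t=t_0+1}^T\chi_{x_t}(q_{t-1}(\xbf)).
\]
This gives $\lambda\geq\varepsilon$, a contradiction.
\end{proof}

\subsection{Expected separation and linear readouts}
We finish with two consequences for finite alphabets. The first compares realised and expected separation.

\begin{theorem}\label{thm:expected}
In the sigmoid case, let $A$ be finite and $\lambda>0$. For every $\varepsilon>0$ there is $\kappa>0$ such that, w.o.p., for all $T\leq\kappa N$ and all $\xbf,\ybf\in A^T$, the three numbers
\[
\|z_T(\xbf)-z_T(\ybf)\|_N^2,\qquad\Ebb\|z_T(\xbf)-z_T(\ybf)\|_N^2,\qquad\Delta_T(\xbf,\ybf)
\]
are within $\varepsilon$ of each other.
\end{theorem}
\begin{proof}
The states are bounded, so by Remark \ref{rem:union} it suffices to compare the first and third numbers for one pair. Use \eqref{eq:pseudo} with a small error. By Lemma \ref{lem:variance}, the diagonals of $\widehat\Sigma_t$ and $\Sigma_t$ are uniformly close. It remains to compare their correlations $\hat r_t$ and $r_t$.

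Both correlations equal $1$ before the first time $t_0$ at which the inputs differ. By Proposition \ref{prop:pair}, there is a constant $\bar r<1$ such that w.o.p.\ $|\hat r_t|\leq\bar r$ for $t_0\leq t\leq T$. Letting $N\to\infty$ for fixed time series shows that $|r_t|\leq\bar r$ as well.

By Mehler's formula, $r_t=\Psi_t(r_{t-1})$ with $\Psi_t(r)=\sum_ja_ja_j'r^j$. Here $(a_j)$ and $(a'_j)$ are the Hermite coefficients of $\phi(\rho\sqrt{q_{t-1}(\xbf)}\,G+x_t)$ and $\phi(\rho\sqrt{q_{t-1}(\ybf)}\,G+y_t)$, normalised in $\ell^2$. Thus $\Psi_t$ is holomorphic and bounded by $1$ on the unit disc. Since $\phi$ is not a polynomial, $\sum_j(a_ja_j')^2<1$. So $\Psi_t$ is neither a unimodular constant nor an automorphism of the disc.

By the Schwarz--Pick lemma, the derivative of $\Psi_t$ in the coordinate $\operatorname{artanh}r$ has modulus less than $1$. By compactness, this modulus is at most some $\theta'<1$ on $[-\bar r,\bar r]$, uniformly over the parameters in $I^2\times A^2$. Moreover, \eqref{eq:pseudo} and the closeness of the diagonals give $|\hat r_t-\Psi_t(\hat r_{t-1})|\leq\varepsilon'$, where $\varepsilon'$ can be made arbitrarily small by decreasing $\kappa$. Hence the errors $e_t=|\operatorname{artanh}\hat r_t-\operatorname{artanh}r_t|$ satisfy $e_{t_0}\leq C\varepsilon'$ and $e_t\leq\theta'e_{t-1}+C\varepsilon'$ for $t>t_0$. They are therefore all at most $C\varepsilon'/(1-\theta')$.
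\end{proof}

The second consequence concerns the linear separation property of \cite{LM}.

\begin{corollary}
Let $\phi=\tanh$, let $\nu$ be regular, $A$ finite and $\lambda>0$. For every $k\geq1$ there are $\kappa,C>0$ such that the following holds w.o.p. For all $T\leq\kappa N$, all distinct $\xbf^1,\ldots,\xbf^k\in A^T$ and all $\ell\in\Rbb^k$, there is $h\in\Rbb^N$ with $\|h\|_N\leq C\|\ell\|_2$ and $\ip{h}{z_T(\xbf^l)}_N=\ell_l$ for every $l$.
\end{corollary}
\begin{proof}
We must bound from below the smallest eigenvalue of the Gram matrix of the states. By Corollary \ref{cor:gauss}, this matrix is w.o.p.\ arbitrarily close to $(\Ebb\tanh X_l\tanh X_{l'})_{l,l'}$, where $X$ is Gaussian with means in $A$ and variances in $\rho^2I$. By Proposition \ref{prop:pair}, $\Ebb(\tanh X_l\pm\tanh X_{l'})^2\geq c$ for $l\neq l'$. These conditions define a compact set of Gaussian laws.

Sussmann's lemma (\cite[Lemma 1]{Sus}) states that the hyperbolic tangents of non-constant affine functions, no two of which agree up to sign, are linearly independent. The Gaussian Gram matrix is therefore positive definite on this compact set, and hence uniformly so. We conclude with Remark \ref{rem:union}.
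\end{proof}

\section{Concluding remarks and open problems}\label{sec:open}
Beyond the edge of chaos, an untrained reservoir separates as many symbols as any system of the same size, up to a constant factor. Among regular laws, the location of this edge depends only on the variance of the weights. This is a statement about separation, and it implies neither fading memory nor robustness to noise in the dynamics. Our constants come partly from compactness arguments, and we do not know whether $T_N(\delta)/N$ converges.

For real-valued inputs, Remark \ref{rem:sqrt} shows that $\sqrt N$ is the right order for \eqref{eq:main}. We have not shown that it is the right order for the weaker Euclidean inequality \eqref{eq:intro}. This would require finding distant inputs of length $C\sqrt N$ with nearby states.

Three natural models lie outside our method. Symmetric matrices, which \cite{Bou} compares with i.i.d.\ ones, do not have independent rows. Exact sigmoid neurons with discrete weights meet the obstruction of Remark \ref{rem:rademacher}. Finally, a row with boundedly many non-zero entries is revealed by boundedly many linear questions. It would be interesting to know whether these models can also have a separation capacity of order $N$.

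\end{document}
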